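# Leader Selection with Multiplicative Error Guarantees in Undirected Networks: A Logarithmic Sobolev Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error remaining in a leader-follower system at time $t$ depends on which nodes are leaders. The known guarantee for choosing $k$ leaders has an additive term that can be of the order of the network size $n$, even when the optimal error is tiny. For connected networks with symmetric weights, we remove this term at the price of a delay. If some $k$ leaders meet a bound $\alpha$ on the $\ell^p$ convergence error at time $t$, our deterministic polynomial-time algorithm finds at most $k$ leaders with error $O(\alpha)$ at time $O(p\log\log n)\,t$, and with error at most $\alpha$ when $\alpha\le1/2$. For fixed $p$ the delay is nearly optimal. A constant delay factor is NP-hard to achieve, and a factor $(\log\log n)^{1-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms. In directed networks, even a delay factor $n^{c}$ is NP-hard to achieve, for some $c>0$.**

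## I. Introduction

Many networked systems are steered through a few leader nodes, while the other nodes repeatedly average the states of their neighbors. In a connected network, any nonempty leader set eventually brings every node to the target. The error along the way, however, depends strongly on the leaders.

Clark, Bushnell, and Poovendran [1] introduced a measure $\hat\epsilon_t^p(S)$ of this error for a leader set $S$, and proved that it is supermodular. Their guarantee compares the greedy set $S'$ of $k$ leaders with an optimal set $S^*$:

$$\hat\epsilon_t^p(S')\le(1-1/e)\,\hat\epsilon_t^p(S^*)+\hat\epsilon^p_{t,\max}/e,\qquad \hat\epsilon^p_{t,\max}=\max_v\hat\epsilon_t^p(\{v\}).\tag{1}$$

For meeting an error bound $\alpha$, their guarantee on the number of leaders is $1+\log(\hat\epsilon^p_{t,\max}/\alpha)$ times the minimum. The same bounds appear in [2], and we know of no stronger published ones for this objective on general undirected networks.

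Later work has mostly treated other objectives. The asymptotic convergence rate can be optimized on one-dimensional networks [3], and is NP-hard to optimize in general [4]. Greedy methods apply to mean hitting times [5] and discounted hitting probabilities [6]. A cut analogue of the rate has an $\tilde O(\log^{1.5}n)$ approximation that respects the budget [7].

The last term of (1) can be of order $n$ while the optimum is exponentially small, so (1) does not ensure a small error when one is attainable. In this paper, we ask for a multiplicative guarantee with no extra leaders, allowing the error to be measured at a later time $\rho t$. We call $\rho$ the *delay factor*.

For connected networks with symmetric weights, we obtain

$$|S|\le k,\qquad \hat\epsilon^p_{\rho t}(S)=O\big(\hat\epsilon_t^p(S^*)\big),\qquad \rho=O(p\log\log n).$$

With the same delay, any bound $\alpha\le1/2$ is met with no more than the minimum number of leaders. Unlike (1), these results use both symmetry and a delay. Under standard complexity assumptions and for fixed $p$, we show that neither can be dropped and that the exponent of $\log\log n$ is optimal. Our absolute constants are very large, and (1) remains the better bound when the optimal error is of order $n$.

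Several ingredients come from earlier work. A $\log\log$ gap between functional inequalities and convergence times is familiar from mixing times [8], [9], and Kozma's example [9] uses doubly exponential scales, as ours does. Our killing rates prescribe the root probabilities of a random spanning forest [10]. The rounding borrows from $k$-median clustering [11], and we combine the round-or-cut method [12] with multiplicative weights [13]. The lower bound passes through vertex deletion in acyclic digraphs [14], using a product with a transitive tournament as in [15].

Section II fixes the model. Section III develops the algorithm, and Section IV proves the lower bounds. Section V lists open questions, and Section VI contains a deferred proof.

## II. System Model and Background

### A. Network Model

The node set $V$ has size $n\ge8$, and the weights $W_{ij}\ge0$ are rational. Leaders hold the target state $x^*$, and each follower obeys $\dot x_i=\sum_jW_{ij}(x_j-x_i)$. Except in Theorem 3(c), $W$ is symmetric and the network is connected.

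Let $L$ be the Laplacian of the network without leaders, let $L_S$ be its principal submatrix on $V\setminus S$, and let $\Delta=\max_iL_{ii}$. Let $X$ be the random walk that jumps from $i$ to $j$ at rate $W_{ij}$, and let $\tau_S$ be its hitting time of $S$. Put

$$g^t_{ij}(S)=\Pr\nolimits_i(X_t=j,\ \tau_S>t),\qquad h^t_i(S)=\Pr\nolimits_i(\tau_S>t).$$

On the followers, $g^t=e^{-tL_S}$ and $h^t=e^{-tL_S}\mathbf 1$.

*Definition 1 ([1, eq. (15)], [2, eq. (5)]):* For $1\le p<\infty$, the convergence error measure is

$$\hat\epsilon_t^p(S)=\sum_i\Big(h_i^t(S)^p+\sum_jg_{ij}^t(S)^p\Big).$$

It is nonincreasing in $S$. It is also nonincreasing in $t$, since $e^{-tL_S}$ is doubly substochastic. Moreover,

$$\sum_ih_i^t(S)^p\le\hat\epsilon_t^p(S)\le2\sum_ih_i^t(S)^p\le2\sum_ih_i^t(S).\tag{2}$$

The leftmost sum is the exact worst case of $\|\mathbf x(t)-x^*\mathbf 1\|_p^p$ over initial follower deviations in $[-1,1]$. Multiplicative bounds on $\hat\epsilon_t^p$ therefore also apply to the true worst-case error.

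Logarithms are natural unless a base is shown. For a vector $y$, we write $y(Z)=\sum_{v\in Z}y_v$.

### B. Background – Dirichlet Energy

The energy of $f\in\mathbf R^V$ is $\mathcal E(f)=f^\top Lf=\sum_{i<j}W_{ij}(f_i-f_j)^2$. Comparing link by link shows that taking absolute values or positive parts does not increase energy, and that

$$\mathcal E(f-f')\le2\mathcal E(f)+2\mathcal E(f'),\qquad \mathcal E\big(\max_af^a\big)\le\sum_a\mathcal E(f^a).\tag{3}$$

We also use the classical ground-state inequality. If $M$ is symmetric with nonpositive off-diagonal entries and $q$ is a positive vector, then

$$f^\top Mf\ge\sum_i\frac{(Mq)_i}{q_i}f_i^2.\tag{4}$$

Indeed, the difference of the two sides is $\sum_{i<j}|M_{ij}|q_iq_j(f_i/q_i-f_j/q_j)^2$.

## III. Proposed Leader Selection Approach

We first replace the error by a variational quantity $J$. We then maintain a fractional leader set $y$ and try to round it. Each attempt either succeeds or yields a direction that moves $y$ toward every good leader set.

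### A. A Variational Bound on the Error

Let $\psi(x)=x^2\log(e/x^2)$ on $[0,1]$, with $\psi(0)=0$, and let $\psi(x)=1$ for $x\ge1$. This function is nondecreasing. For $r>0$, define the logarithmic Sobolev functional

$$J_r(S)=\max\Big\{\sum_i\psi(f_i)-r\mathcal E(f):\ f\ge0,\ f=0\text{ on }S\Big\}.$$

It is nonnegative, and nonincreasing in both $r$ and $S$.

*Lemma 1:* Let $S\subseteq V$.

(a) For $\beta,t>0$, we have $J_{\beta t}(S)\le\sum_ih_i^t(S)^\beta$.

(b) If $J_r(S)\le A$ with $A>0$, then $\sum_ih_i^s(S)\le A^{1-\eta}n^\eta$ for all $s\geq0$, where $\eta=e^{-s/r}$.

*Proof:* Assume $S\ne V$, the other case being trivial. On the followers, $h^s>0$ and $\frac d{ds}h^s=-L_Sh^s$.

(a) Let $f$ vanish on $S$. Apply (4) to $L_S$ with $q=h^s$ and integrate over $s\in[0,t]$. This gives

$$t\,\mathcal E(f)\ge\sum_{i\notin S}f_i^2\log(1/h_i^t).$$

Elementary minimization shows that $\psi(x)\le a+x^2\log(1/a)$ for all $a\in(0,1]$. Take $x=f_i$ and $a=(h_i^t)^\beta$, and sum over followers.

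(b) Let $\Psi(s)=\sum_i(h_i^s)^2$, so that $\Psi'=-2\mathcal E(h^s)$. If $\Psi\ge A$, use the test function $f=\sqrt{A/\Psi}\,h^s$. Since $f_i^2\le A/\Psi\le 1$,

$$A\ge A\log(e\Psi/A)-(rA/\Psi)\,\mathcal E(h^s).$$

Hence $r\mathcal E(h^s)\ge\Psi\log(\Psi/A)$, which also holds trivially when $\Psi<A$. It follows that

$$\frac d{ds}\log(\Psi/A)\le-\frac2r\log(\Psi/A),$$

and so $\log(\Psi(s)/A)\le e^{-2s/r}\log(n/A)$. Finally, symmetry of $L_S$ gives $\sum_ih_i^s=\Psi(s/2)$. ■

The maximum defining $J_r$ is attained in $[0,1]^V$, and the objective is concave in the variables $f_i^2$. By the ellipsoid method [16], a feasible $f$ within $\varepsilon$ of the maximum can be found in time polynomial in the input length and $\log(1/\varepsilon)$.

### B. Removal of Leaders

For a nonempty set $T$ and $s\in T$, put $\pi_s(i)=\Pr_i(X_{\tau_T}=s)$. The *core* of $s$ is $C_s=\{i:\pi_s(i)>0.9\}$. The cores are disjoint. The next lemma shows that one quantity measures both the penalty for missing a core and the cost of removing its leader.

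*Lemma 2:* (a) For every $O\subseteq V$,

$$\sum_{s:\,C_s\cap O=\emptyset}J_r(V\setminus C_s)\le J_r(O).$$

(b) Given $R\subseteq T$, one can find in polynomial time a set $D\subseteq R$ with $|D|\ge|R|/2$ such that, for all $r>0$,

$$J_{5000r}(T\setminus D)\le J_r(T)+\sum_{s\in D}J_r(V\setminus C_s).$$

*Proof:* (a) Take the pointwise maximum of the maximizers supported on the missed cores, and use (3).

(b) For distinct $s,s'\in T$, let $c_{ss'}=-\pi_s^\top L\pi_{s'}=\sum_jW_{sj}\pi_{s'}(j)\ge0$. Since $\sum_s\pi_s=\mathbf 1$, we have $\mathcal E(\pi_s)=\sum_{s'\ne s}c_{ss'}$. Harmonic extension from $T$ minimizes energy, so

$$\mathcal E(f)\ge\sum_{\{s,s'\}\subseteq T}c_{ss'}(f_s-f_{s'})^2.$$

Order $R$ and split it into two classes, placing each node in turn in the class to which it has less total $c$-weight. Let $D$ be the larger class. The weight from $s\in D$ to earlier nodes of $D$ is then at most $o_s=\sum_{s'\in T\setminus D}c_{ss'}$.

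Let $f\ge0$ vanish on $T\setminus D$. Using $f_s^2+f_{s'}^2\le3f_s^2+2(f_s-f_{s'})^2$ for $s'$ earlier than $s$, we obtain

$$\sum_{s\in D}f_s^2\mathcal E(\pi_s)\le4\sum_{s\in D}o_sf_s^2+2\sum_{\{s,s'\}\subseteq D}c_{ss'}(f_s-f_{s'})^2\le4\mathcal E(f).$$

For $s\in D$, let $\varphi^s=10f_s(\pi_s-0.9)^+$, which is supported on $C_s$. Let $\varphi=\max_{s\in D}\varphi^s$, where an empty maximum is zero. Then $f-\varphi$ vanishes on $T$, and by (3),

$$\sum_{s\in D}\mathcal E(\varphi^s)\le400\,\mathcal E(f),\qquad \mathcal E(|f-\varphi|)\le802\,\mathcal E(f).$$

Since $f\le\max(2|f-\varphi|,2\varphi)$,

$$\begin{aligned}\sum_i\psi(f_i)&\le\sum_i\psi(2|f_i-\varphi_i|)+\sum_{s\in D}\sum_i\psi(2\varphi^s_i)\\&\le J_r(T)+\sum_{s\in D}J_r(V\setminus C_s)+4808\,r\,\mathcal E(f).\qquad■\end{aligned}$$

### C. Connection to Killed Random Walks

Fix a positive rational vector $y$ with $y(V)=k\ge1$. Let $H=\{v:1.02\,y_v\ge1\}$ and $F=V\setminus H$. For positive rates $(\kappa_v)_{v\in F}$, define matrices indexed by $F$:

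$$K=\operatorname{diag}(\kappa),\qquad M=L_H+K,\qquad G=M^{-1}.$$

Vectors on $F$ are extended by zero on $H$. The following lemma is proved in Section VI.

*Lemma 3:* One can compute in polynomial time positive rational rates with

$$1.01\,y_v\le\kappa_vG_{vv}\le1.02\,y_v\qquad(v\in F).\tag{5}$$

Fix such rates. Kill the walk at rate $\kappa_v$ while it is at $v\in F$, and immediately when it arrives in $H$. Let $\zeta$ be the time of death, and let $u_v(i)=\Pr_i(\tau_v\le\zeta)$. We regard $X$ as continuing after time $\zeta$.

The matrix $G$ is the Green matrix of the killed walk. Thus, for $i,v\in F$, we have $u_v(i)=G_{iv}/G_{vv}$ and $\Pr_i(X_\zeta=v)=G_{iv}\kappa_v\le\kappa_vG_{vv}$. With (5) and the definition of $H$, this gives

$$\Pr\nolimits_i(X_\zeta\in Z)\le1.02\,y(Z)\qquad(i\in V,\ Z\subseteq V).\tag{6}$$

*Lemma 4:* One can compute in polynomial time a nonempty set $T\supseteq H$ and *deficits* $\delta_s\in[0,1/4]$, $s\in T$, such that:

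(a) $\sum_{v\in F}\kappa_vf_v^2\le750\,\mathcal E(f)$ whenever $f$ vanishes on $T$;

(b) $\sum_s\delta_s\ge|T|-k$;

(c) $y(C_s)\le1-\delta_s$ whenever $\delta_s>0$.

Informally, (a) says that $T$ absorbs the walk about as well as the killing does. Parts (b) and (c) say that any excess over the budget is accounted for by cores holding less than one fractional leader.

*Proof: Construction.* Call $v$ *tight* if $\mathbf E_v[u_v(X_\zeta)]\ge0.9$. All nodes of $H$ are tight. Start with $T_1=H$ and scan the tight nodes of $F$ in nondecreasing order of $G_{vv}$. Add $v$ to $T_1$ if $u_s(v)<0.1$ for every $s$ already in $T_1$. After the scan, the set

$$Y=\{j:u_s(j)<0.1\text{ for all }s\in T_1\}$$

contains no tight node.

Let $\tilde\zeta$ be the death time when the rates are halved. For $S\supseteq T_1$, put

$$\Theta(S)=\sum_{j\in Y}y_j\Pr\nolimits_j(\tilde\zeta<\tau_S).$$

Starting from $T_1$, repeatedly add a node of $Y$ that lowers $\Theta$ by at least $1$, until there is none. Let $T_2$ be the set of added nodes, and let $T=T_1\cup T_2$. Every step requires only the solution of linear systems.

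*Part (a).* Let $f$ vanish on $T$. On $V\setminus T$, the positive vector $q'_j=\Pr_j(\zeta<\tau_T)$ satisfies $(L_T+K)q'=\kappa$, with $K$ and $\kappa$ restricted to that set. Also $q'\le1$, and $q'_j\le0.9$ for $j\notin Y$. Hence (4) gives

$$\sum_{j\in F\setminus Y}\kappa_jf_j^2\le9\,\mathcal E(f).\tag{7}$$

To treat $Y$, work on $V\setminus T$ with $\tilde M=L_T+K/2$, $\tilde G=\tilde M^{-1}$, and $q_j=\Pr_j(\tilde\zeta<\tau_T)$. Then $q>0$ and $\tilde Mq=\kappa/2$.

We have $0\preceq G^{1/2}KG^{1/2}\preceq I$, and $(1-x/2)^{-1}\le1+x$ on $[0,1]$. Therefore $(M-K/2)^{-1}\preceq G+GKG$. A node $j\in Y\setminus T$ is not tight, which means that $(GKG)_{jj}<0.9\,G_{jj}$. Passing to a principal submatrix of a positive definite matrix cannot increase the diagonal entries of the inverse. Thus $\tilde G_{jj}\le1.9\,G_{jj}$, and (5) yields

$$\tfrac12\kappa_j\tilde G_{jj}\le0.97\,y_j\qquad(j\in Y\setminus T).\tag{8}$$

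Adding $v\in Y\setminus T$ to $T$ would lower $\Theta$ by $\sum_{j\in Y\setminus T}y_j\tilde G_{jv}q_v/\tilde G_{vv}$, and this is less than $1$. By (8),

$$\sum_{j\in Y\setminus T}\big(\tfrac12q_v\tilde G_{vj}\kappa_j\big)\,\tilde G_{jj}\le0.97\,\tilde G_{vv}\qquad(v\in Y\setminus T).$$

The nonnegative matrix in parentheses therefore has spectral radius at most $0.97$. Let $\Lambda$ be diagonal, with entries $q_j\kappa_j/2$ on $Y\setminus T$ and zero elsewhere. The matrix $\Lambda^{1/2}\tilde G\Lambda^{1/2}$ has the same nonzero eigenvalues as the one in parentheses, so $\Lambda\preceq0.97\,\tilde M$. Averaging this inequality with (4), applied to $\tilde M$ and $q$, gives

$$\mathcal E(f)+\frac12\sum_{j\in F}\kappa_jf_j^2\ \ge\ \sum_{j\in Y\setminus T}\frac{\kappa_j}4\Big(\frac{q_j}{0.97}+\frac1{q_j}\Big)f_j^2\ \ge\ \frac{1.015}2\sum_{j\in Y}\kappa_jf_j^2.$$

By (7), $\sum_{j\in Y}\kappa_jf_j^2\le734\,\mathcal E(f)$, and (a) follows. In particular $T\ne\emptyset$, since otherwise $f=\mathbf 1$ would violate (a).

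*Part (b).* We claim that $u_s(s')<0.1$ for $s\in T_1$ and $s'\in T\setminus\{s\}$. If $s'\in H$, the value is zero. If $s'$ was added after $s$, the claim holds by construction. Otherwise both nodes lie in $F$ and $G_{s's'}\le G_{ss}$, so $u_s(s')\le u_{s'}(s)<0.1$.

The strong Markov property at $\tau_T$ now gives $u_s\le\pi_s+0.1(1-\pi_s)$. For $s\in T_1$, put

$$B_s=\{i:u_s(i)>0.55\},\qquad U_s=\{i:\pi_s(i)>1/2\}.$$

Then $s\in B_s\subseteq U_s\setminus Y$, and the sets $U_s$ are disjoint. Tightness and Markov's inequality give $\Pr_s(X_\zeta\in B_s)\ge7/9$, so $y(B_s)\ge3/4$ by (6).

Define the credit of $s\in T_1$ by

$$\gamma_s=y(U_s\setminus Y)+\sum_{j\in Y}y_j\pi_s(j)\ \ge\ y(B_s)+\tfrac12\,y(U_s\setminus B_s).\tag{9}$$

Set $\delta_s=(1-\gamma_s)^+\le1/4$ on $T_1$, and $\delta_s=0$ on $T_2$. We have

$$|T_2|\le\Theta(T_1)-\Theta(T)=\sum_{j\in Y}y_j\Pr\nolimits_j(\tau_T\le\tilde\zeta<\tau_{T_1})\le\sum_{j\in Y}y_j\sum_{s\in T_2}\pi_s(j).$$

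Hence $|T_2|+\sum_{s\in T_1}\gamma_s\le y(V)=k$, which implies (b).

*Part (c).* Let $s\in T_1$, and suppose that $C_s$ contains a node $j\in Y$. Start the walk at $j$. It reaches $B_s$ by time $\zeta$ with probability at most $u_s(j)/0.55<0.2$. The process $1-\pi_s(X_t)$ is a martingale up to $\tau_T$, and $U_s\cap T=\{s\}$. So the walk leaves $U_s$ before reaching $s$ with probability at most $2(1-\pi_s(j))<0.2$.

Outside these two events, the walk dies in $U_s\setminus B_s$. By (6), $y(U_s\setminus B_s)>1/2$, and (9) gives $\gamma_s>1$.

Consequently, $\delta_s>0$ implies $C_s\subseteq U_s\setminus Y$, and then $y(C_s)\le\gamma_s=1-\delta_s$. ■

If $T$ performs poorly, a function witnessing this tells us how to change $y$.

*Lemma 5:* There is an absolute constant $c_1\ge1$ with the following property. Let $A,r>0$, and let $f\ge0$ vanish on $T$ and satisfy

$$\Psi:=\sum_i\psi(f_i)\ge1000A+c_1r\,\mathcal E(f).$$

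Then $f$ determines an explicit vector $b\in[0,1]^V$ such that $b(O)\ge b^\top y+0.001$ for every $O$ with $J_r(O)\le A$.

*Proof:* The matrix $GK$ is entrywise nonnegative. It is self-adjoint for the inner product given by $M$, with spectrum in $[0,1]$. Following the Rubio de Francia iteration from harmonic analysis, set $\bar f=\sum_{j\ge0}(0.995\,GK)^jf$. With Lemma 4(a), we get

$$\bar f\ge f,\qquad GK\bar f\le\bar f/0.995,\qquad \bar f^\top M\bar f\le200^2\cdot751\,\mathcal E(f).$$

For $v\in F$ and $i$ with $f_i>0$, let $a_{iv}=\bar f_vu_v(i)/\bar f_i$. Let $a_{iv}=0$ in all other cases. When $f_i>0$, (5) gives

$$\sum_vy_va_{iv}\le\frac{(GK\bar f)_i}{1.01\,\bar f_i}\le0.996.$$

The function $f'=500\,(\bar f-\max_{o\in O\cap F}\bar f_ou_o)^+$ vanishes on $O$. If $\sum_{o\in O}a_{io}\le0.998$, then $f'_i\ge f_i$. So for every $i$,

$$\psi(f_i')\ge\psi(f_i)\Big(0.998-\sum_{o\in O}a_{io}\Big).$$

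Also $\mathcal E(u_o)\le u_o^\top Mu_o=1/G_{oo}$. With $c=2\cdot500^2$, (3) gives

$$\mathcal E(f')\le c\,\mathcal E(\bar f)+c\sum_{o\in O\cap F}\bar f_o^2/G_{oo}.$$

Define $b_v=0$ on $H$, and

$$b_v=\Psi^{-1}\Big(\sum_i\psi(f_i)a_{iv}+cr\bar f_v^2/G_{vv}\Big)\qquad(v\in F).$$

The inequality $\sum_i\psi(f'_i)-r\mathcal E(f')\le A$ and (5) give, respectively,

$$b(O)\ge0.998-\frac{A+cr\,\mathcal E(\bar f)}\Psi,\qquad b^\top y\le0.996+\frac{cr\,\bar f^\top K\bar f}\Psi.$$

Both bounds remain true when each $b_v$ is replaced by $\min(b_v,1)$, because the first right-hand side is below $1$. Subtracting them, with $c_1=1000\cdot200^2\cdot751\,c$, proves the lemma. ■

### D. Problem Formulation and Guarantees

We first treat the problem of finding at most $k$ leaders that meet a bound $A$ on $J_r$.

In the algorithm below, an *estimate* of a value of $J$ is a rational lower bound within $A/n$ of it, together with a feasible function whose objective is at least that bound. Put $\sigma=1/2000$ and $\xi=\sigma/(2k)$.

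> **Algorithm round-or-update**
>
> **Input:** weights $W$, budget $k$, rationals $r,A>0$.
>
> Set $y=(k/n)\mathbf 1$. Repeat the following round $4k^2\lceil\log_2n\rceil/\sigma^2$ times.
>
> 1. Compute $\kappa$, $T$ and $\delta$ by Lemmas 3 and 4. Let $m=|T|-k$.
> 2. Estimate $J_{c_1r}(T)$. If the estimate is at least $1000A$, take $b$ from Lemma 5 and go to step 6.
> 3. If $m\le0$, **return** $T$.
> 4. Call $s\in T$ *cheap* if the estimate of $J_r(V\setminus C_s)$ is at most $4A/m$. If there is a set $R$ of $2m$ cheap nodes, **return** the set $T\setminus D$ of Lemma 2(b).
> 5. Otherwise, let $Q$ consist of the nodes of $T$ that are not cheap and have positive deficit. Let $b$ be the indicator vector of $\bigcup_{s\in Q}C_s$.
> 6. Replace each $b_v$ by a multiple of $10^{-4}/k$ in $[0,1]$, changing it by at most $10^{-4}/k$. Multiply each $y_v$ by $1+\xi b_v$, and rescale so that $y(V)=k$.
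>
> If no round returns a set, report failure.

*Theorem 1:* The algorithm runs in deterministic polynomial time. Any set $S$ that it returns satisfies

$$|S|\le k,\qquad J_{5000c_1r}(S)\le1010A.$$

It returns a set whenever some $O$ with $|O|\le k$ has $J_r(O)\le A$.

*Proof:* There are $O(k^2\log n)$ rounds. The vector $y$ is a normalized product of the rounded update factors, so it has polynomial bit length. Each round therefore takes polynomial time.

If step 3 is reached, then $J_{c_1r}(T)\le1001A$. Step 4 removes at least $m$ nodes. By Lemma 2(b) with parameter $c_1r$, the resulting value is at most $1001A+2m\cdot4A/m+A=1010A$.

Now suppose that $O$ exists, and enlarge it so that $|O|=k$. In step 5, fewer than $2m$ nodes are cheap, so their deficits total at most $m/2$. Lemma 4(b) and (c) give $b^\top y\le|Q|-m/2$. By Lemma 2(a), $O$ misses at most $m/4$ of the cores indexed by $Q$. Hence $b(O)\ge|Q|-m/4\ge b^\top y+1/4$.

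Together with Lemma 5, this shows that every rounded vector $b$ satisfies $b(O)\ge b^\top y+\sigma$. Each update thus increases $\sum_{o\in O}\log y_o$ by

$$\sum_{o\in O}\log(1+\xi b_o)-k\log\Big(1+\frac{\xi\,b^\top y}k\Big)\ge\xi\sigma-k\xi^2=\frac{\sigma^2}{4k}.$$

This sum starts at $-k\log(n/k)$. It is never positive, since $y(O)\le k$. So some round must return a set. ■

We can now prove the main result.

*Theorem 2:* There are an absolute constant $c_0$ and a deterministic polynomial-time algorithm with the following properties. The input is a connected network with symmetric weights, an integer $1\le k<n$, and rationals $p\ge1$ and $t,\alpha>0$. The algorithm returns a set whenever some $O$ with $|O|\le k$ has $\hat\epsilon_t^p(O)\le\alpha$. Any returned set $S$ has $|S|\le k$ and satisfies:

(a) For every $\eta\in(0,1)$, with $\rho=c_0\,p\log(1/\eta)$,

$$\hat\epsilon^p_{\rho t}(S)\le2020\,\alpha^{1-\eta}n^\eta.$$

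(b) With $\rho=c_0\,p\log\log n$, we have $\hat\epsilon^p_{\rho t}(S)\le8000\,\alpha$. If $\alpha\le1/2$, then $\hat\epsilon^p_{\rho t}(S)\le\alpha$.

*Proof:* Run round-or-update with $r=28pt$ and $A=\min(\alpha,\alpha^{28})$. If $O$ exists, then Lemma 1(a) and (2) give $J_r(O)\le\sum_ih_i^t(O)^{28p}\le A$, so a set is returned.

Let $c_0=28\cdot5000\,c_1$. By Theorem 1, Lemma 1(b) and (2), any returned set satisfies

$$\hat\epsilon^p_{\rho t}(S)\le2020\,A^{1-\eta}n^\eta,\qquad\rho=c_0\,p\log(1/\eta).$$

This proves (a). For (b), take $\eta=1/\log n\le1/2$, so that $n^\eta=e$. If $\alpha>1/2$, the bound is at most $2020\sqrt2\,e\,\alpha\le8000\,\alpha$. If $\alpha\le1/2$, it is at most $2020\,e\,\alpha^{14}\le\alpha$. ■

Theorem 2 applies to both selection problems of [1]. It also applies to the *settling time* $t_\alpha(S)=\inf\{t:\hat\epsilon_t^p(S)\le\alpha\}$.

*Corollary 1:* Consider a connected network with symmetric weights, and let $\rho=c_0\,p\log\log n$.

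(a) Given $k<n$ and $t$, one can find $S$ with $|S|\le k$ and

$$\hat\epsilon_{\rho t}^p(S)\le16000\min_{|O|\le k}\hat\epsilon_t^p(O),$$

in time polynomial in the input length and $pt\Delta$.

(b) Given $t$ and $\alpha\le1/2$, one can find in polynomial time a set $S$ with $\hat\epsilon_{\rho t}^p(S)\le\alpha$ and $|S|\le\min\{|O|:\hat\epsilon_t^p(O)\le\alpha\}$.

(c) Given $k<n$ and $\alpha\le1/2$, one can find in polynomial time a set $S$ with $|S|\le k$ and $t_\alpha(S)\le2\rho\min_{|O|\le k}t_\alpha(O)$.

*Proof:* A follower makes no jump by time $t$ with probability at least $e^{-t\Delta}$. Hence $e^{-pt\Delta}\le\hat\epsilon_t^p(O)\le2n$ for $O\ne V$.

For (a), apply Theorem 2 with $\alpha=2n,n,n/2,\dots$ throughout this range, and keep the set returned for the smallest successful $\alpha$.

For (b), try $k=1,2,\dots$ and keep the first success. Return $V$ if there is none.

For (c), start at $t=1/(2p\Delta)$, which is below the optimal settling time, and double $t$ until the first success. For nonempty $O$, the eigenvalues of $L_O$ are at least $W_{\min}/n^2$, where $W_{\min}$ is the least positive weight. The optimum is therefore at most $n^2\log(2n/\alpha)/W_{\min}$, and polynomially many doublings suffice. ■

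The greedy algorithm has no comparable guarantee, as the star example used for cuts in [7] shows. Take $p=1$ and a unit-weight star with $k=n-1$ leaves. At time $s$, the hub alone gives error $2ke^{-s}$, while a leaf alone gives at least $2ke^{-s/k}$ by Jensen's inequality. For any horizon, greedy therefore selects the hub and ends with error $2e^{-s}$. The optimum at time $1$ is $2e^{-k}$, so greedy needs a delay factor $\Omega(n)$ to come within a constant of it.

## IV. Lower Bounds on the Delay

We now show that the delay in Theorem 2 is close to the best possible, and that the theorem does not extend to directed networks. Write $\mathrm{OPT}(t)=\min_{|S|\le k}\hat\epsilon_t^p(S)$.

*Theorem 3:* Fix $p\ge1$.

(a) For every constant $\rho\ge1$ there is $\eta>0$ such that, on connected symmetric networks, it is NP-hard to distinguish $\mathrm{OPT}(t)\le1/2$ from $\mathrm{OPT}(\rho t)\ge n^\eta$.

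(b) Let $0<\varepsilon<1$ and $\rho=(\log\log n)^{1-\varepsilon}$. Unless NP has deterministic quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes $\mathrm{OPT}(t)\le1/2$ from $\mathrm{OPT}(\rho t)\ge\log n$ on connected symmetric networks.

(c) There is $c>0$ such that, on strongly connected directed networks and with $\alpha$ part of the input, it is NP-hard to distinguish $\mathrm{OPT}(t)\le\alpha$ from $\mathrm{OPT}(n^ct)\ge n\alpha$.

We use two known results on the independence number of an $N$-vertex graph. For every fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish a value of at least $N/4$ from one of at most $\delta N$. This follows from the 2-to-2 games theorem [17], which allows any constant below $1-1/\sqrt2$ in place of $1/4$. It is also NP-hard to distinguish a value of at least $N^{3/4}$ from one of at most $N^{1/4}$ [18].

*Proof: Construction.* Let $\Gamma$ be a graph on $N$ vertices. Let $\gamma\le1$ and an integer $d$ satisfy $\gamma d>3$. In the *yes case*, $\Gamma$ has an independent set of size at least $\gamma N$. In the *no case*, it has none larger than $N/d$.

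Create $m=Nd$ *junctions* $(v,a)$, where $v$ is a vertex of $\Gamma$ and $a\in\{1,\dots,d\}$ is the *level*. Draw an arc from $(v,a)$ to $(v',b)$ whenever $vv'$ is an edge and $a<b$. Add a sink, with an arc into it from every junction. Set

$$k=m-d\lceil\gamma N\rceil+1,\qquad\ell=\lceil p\rceil\,d\,\lceil\log_2(8m)\rceil,\qquad\ell_a=2^a\ell\ge16.$$

Replace each arc whose tail has level $a$ by a *chain* of classes $Z_0,\dots,Z_{\ell_a}$. The end classes consist of the tail and the head, respectively. For $0<i<\ell_a$, the class $Z_i$ has $16^{\ell_a}4^i$ new nodes. The chain and its new nodes have level $a$. Join $Z_i$ completely to $Z_{i+1}$ by undirected links of equal weight, with total weight $\ell_a16^{\ell_a}4^{i+1}$.

Inside a chain of level $b$, the walk steps forward at rate $4\ell_b$ and backward at rate $\ell_b$. From a junction of level $b$, it enters each outgoing chain at rate $4\ell_b16^{\ell_b}$. It enters an incoming chain of level $b'<b$ at rate $\ell_{b'}64^{\ell_{b'}}\le\ell_{b'}8^{\ell_b}$. There are at most $m\le2^{\ell_b}$ chains of each kind at the junction, and at least one is outgoing.

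The number of nodes of level $a$ and their total weighted degree are each at most $3m^2\ell_a64^{\ell_a}\le e^{6\ell_a}$. In particular, $n\le e^{7\ell_d}$.

*Yes case.* Take an independent set $I$ of size $\lceil\gamma N\rceil$. Let $O$ consist of the sink and all junctions $(v,a)$ with $v\notin I$. Then $|O|=k$, and every chain has an end in $O$.

Define $\theta=1$ at follower junctions. On an interior class $Z_i$ of a level-$b$ chain, define $\theta=1-i/\ell_b$ if the head is in $O$, and $\theta=2-i/\ell_b$ otherwise. Fix $a$, and let $V_a$ be the set of followers of level at least $a$. Put $\phi=2^{\ell_a\theta}$ on $V_a$ and $\phi=0$ elsewhere.

From a node of $V_a$, a forward step along a level-$b$ chain multiplies $\phi$ by at most $1-\ell_a/(2\ell_b)$. A backward step along a level-$b'$ chain multiplies it by at most $1+\ell_a/\ell_{b'}$. Thus $L\phi/\phi\ge2\ell_a-\ell_a$ at interior nodes. At a junction of level $b$,

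$$L\phi/\phi\ge2\ell_a16^{\ell_b}-m\,\ell_a8^{\ell_b}\ge\ell_a.$$

So $L\phi\ge\ell_a\phi$ on $V_a$, where also $1\le\phi\le4^{\ell_a}$. The walk therefore stays in $V_a$ for time $10$ with probability at most $4^{\ell_a}e^{-10\ell_a}$, from any starting node.

Start the walk from the counting measure, which is reversible. The paths that visit level $a$ during $[0,10]$ have measure at most $11e^{6\ell_a}$, by counting starts and jumps into that level. Classify the paths avoiding $O$ on $[0,20]$ by the lowest level they visit. That level is visited in one of the two halves of the interval, and time reversal exchanges the halves. The strong Markov property gives

$$\sum_ih_i^{20}(O)\le\sum_a22\,e^{6\ell_a}4^{\ell_a}e^{-10\ell_a}\le\tfrac14.$$

By (2), $\mathrm{OPT}(20)\le1/2$.

*No case.* Let $|S|\le k$. Delete every junction in $S$, and the tail of every chain whose interior meets $S$. At least $\gamma m-1$ junctions remain. Label each by the number of junctions on a longest directed path of remaining junctions that ends there.

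No arc joins two junctions with the same label. Hence the vertices of $\Gamma$ having at least two copies with a given label form an independent set. Each label is therefore used at most $N+d\cdot N/d=2N$ times. It follows that some directed path has at least $(\gamma d-3)/2$ arcs, and its chains contain no leader.

From the class $Z_1$ of a level-$b$ chain, the walk reaches the head before the tail with probability at least $3/4$, by gambler's ruin. Given the sequence of nodes visited, the holding times at the first visits to the $\ell_b-1$ interior classes are independent exponentials of rate $5\ell_b$. Their sum has mean at least $3/16$ and variance at most $1/400$. By Chebyshev's inequality, it exceeds $1/10$ with probability at least $1/2$. From the head, the next jump enters any prescribed outgoing chain with probability at least $1/(m+1)$.

The product of these three bounds is at least $1/(8m)$, and the path has fewer than $d$ arcs. So every node $i$ in the class $Z_1$ of the first chain satisfies

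$$h_i^s(S)^p\ge(8m)^{-pd}\ge2^{-\ell}\qquad\text{for }s\le(\gamma d-3)/20.\tag{10}$$

That class has at least $2^{8\ell}$ nodes. Therefore

$$\mathrm{OPT}(20\rho)\ge2^{7\ell}\ge n^{2^{-d-1}}\qquad\text{for }\rho\le(\gamma d-3)/400.\tag{11}$$

*Part (a).* Take $\gamma=1/4$ and a constant $d\ge4(400\rho+3)$. The network has polynomial size, and [17] and (11) give the claim.

*Part (b).* Fix an integer $j>2/\varepsilon$, and take an instance of [17] with $N_0$ vertices and $\delta=4^{-j}$. Let $\Gamma$ be its $w$-th lexicographic power, where $w$ is the largest integer with $d:=4^{jw}\le\log_2\log_2N_0$. The independence number is multiplicative under this product, so the construction applies with $\gamma=4^{-w}=d^{-1/j}$.

We have $\log n=O(2^d\ell)=O(\log^3N_0)$. The reduction is therefore quasi-polynomial, and $d=\Omega(\log\log n)$. For large $N_0$, we get $(\gamma d-3)/400\ge(\log\log n)^{1-\varepsilon}$ and $2^{7\ell}\ge N_0\ge\log n$. Now apply (11).

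*Part (c).* Use [18], with $\gamma=N^{-1/4}$ and $d=\lfloor N^{3/4}\rfloor$. Replace each arc instead by a directed path of $\ell$ links, each of weight $5\ell$. Add a link from the sink to every other node. The network is strongly connected, and $n\le m^2\ell+1\le4^\ell$.

In the yes case, the walk reaches $O$ within $2\ell$ jumps, each of rate at least $5\ell$. Thus $\mathbf E_i[e^{\ell\tau_O}]\le(5/4)^{2\ell}$, and

$$\mathrm{OPT}(20)\le2n\,e^{-19\ell}\le2^{-3\ell}=:\alpha.$$

In the no case, the proof of (10) still applies. It gives error at least $2^{-\ell}\ge n\alpha$ until time $(\gamma d-3)/20$. This time is $n^{\Omega(1)}$, because $n$ is polynomial in $N$. ■

## V. Conclusion

In connected networks with symmetric weights, the additive term in the guarantee of [1] can be replaced by a constant factor, with no extra leaders, if the error is measured $O(p\log\log n)$ times later. For fixed $p$ and under the complexity assumptions above, the exponent of $\log\log n$ cannot be lowered, and directed networks require a polynomial delay.

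Our results are theoretical, and we have not tried to optimize the constants. It remains open whether the error factor can be reduced to one for every $\alpha$, how the best delay depends on $p$, and whether a practical algorithm attains similar bounds.

## VI. Proof of Lemma 3

Start with $\kappa_v=101L_{vv}$. Since $G_{vv}\ge1/M_{vv}$, we have $\kappa_vG_{vv}\ge101/102\ge1.01\,y_v$ on $F$.

While some $v$ has $\kappa_vG_{vv}>1.02\,y_v$, multiply $\kappa_v$ by $101/102$. No diagonal entry of $G$ decreases, so all the lower bounds in (5) are preserved. It remains to bound the number of steps.

Let $\omega=n/W_{\min}$. The Cauchy–Schwarz inequality along a path gives $(f_i-f_j)^2\le\omega\,\mathcal E(f)$ for all $i,j$. Also,

$$G_{vv}=\max\{f_v^2/f^\top Mf:\ f\ne0,\ f=0\text{ on }H\}.$$

If $H\ne\emptyset$, it follows that $G_{vv}\le\omega$.

If $H=\emptyset$, put $\bar\kappa=\sum_j\kappa_j$. Then

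$$|f_v|\le\sum_j\frac{\kappa_j}{\bar\kappa}|f_j|+\sqrt{\omega\,\mathcal E(f)}\le\sqrt{(1/\bar\kappa+\omega)\,f^\top Mf},$$

so $G_{vv}\le1/\bar\kappa+\omega$. The preserved lower bounds give $1.01\le\sum_v\kappa_vG_{vv}\le1+\omega\bar\kappa$. Hence $G_{vv}\le101\,\omega$.

In both cases, $\kappa_v\ge y_v/(101\,\omega)$ throughout the procedure. Each rate is therefore reduced $O(1+\log(\omega\Delta/y_v))$ times, which is polynomial in the input length. All numbers keep polynomial bit length, and (5) holds on termination. ■
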